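# Nested limits and flat rank for multilevel hierarchical variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity method solves a variational inequality over a fixed point set by means of one convergent sequence. We determine how many nested limits are needed for a hierarchy of $k$ nonexpansive mappings followed by a $\phi$-contraction. Consider self-mappings of a closed ball $K$ in a real-analytic Hadamard manifold, and methods whose finite stages depend continuously on the mappings. Then the number is exactly $\min\{k,r(K)\}$, where $r(K)$ is the largest dimension of a flat cube in $K$. The lower bound holds on every Hadamard manifold. With one more flat dimension, it holds for all deterministic methods based on exact evaluations. In particular, no such iterative method converges to the solution of every triple hierarchical variational inequality in $\mathbb R^3$. If $K$ contains no flat rectangle, as in negative curvature, an explicit viscosity algorithm solves the problem for every finite $k$, without any error bound.

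**MSC:** 47J25; 49J40; 47H09; 53C23; 54H05

**Keywords:** Viscosity method; Triple hierarchical variational inequality; Nonexpansive mapping; $\phi$-contraction; Hadamard manifold; Flat rank; Solvability complexity index

## 1 Introduction

Let $K$ be a closed convex subset of a Hilbert space, $T_1:K\to K$ a nonexpansive mapping and $f:K\to K$ a contraction. The hierarchical variational inequality is

$$\text{Find } x^\star\in \operatorname{Fix}(T_1) \text{ such that } \langle f(x^\star)-x^\star,\,y-x^\star\rangle\le 0,\quad \forall y\in \operatorname{Fix}(T_1). \tag{1}$$

Moudafi's viscosity method [15] converges to $x^\star$ whenever $T_1$ has a fixed point. Moudafi and Maingé [16] replaced $f$ by a second nonexpansive mapping $T_2$:

$$\text{Find } x\in \operatorname{Fix}(T_1) \text{ such that } \langle T_2x-x,\,y-x\rangle\le 0,\quad \forall y\in \operatorname{Fix}(T_1). \tag{2}$$

The solution set $C_2$ of (2) may be large. Selecting a point in it leads to the triple hierarchical variational inequality

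$$\text{Find } x^\star\in C_2 \text{ such that } \langle f(x^\star)-x^\star,\,y-x^\star\rangle\le 0,\quad \forall y\in C_2. \tag{3}$$

Problem (3) can be solved by two viscosity limits taken one after the other [16, 19]. Much work has gone into replacing them by a single sequence; see the survey [2]. The resulting theorems carry extra hypotheses, such as an error bound for $T_1$ [14] or an asymptotic condition on the iterates [12]. Growth and summability conditions play a similar role in [7, 8]. This leaves the question whether a better algorithm could dispense with such hypotheses.

Al-Homidan et al. [1] studied (1) on Hadamard manifolds with a $\phi$-contraction $f$. Filali et al. [10] added a variational inclusion to the constraints, assuming that it shares a solution with the fixed point problem. We show that on manifolds the answer to the question above depends on the geometry.

Let $K$ be a compact convex subset of a Hadamard manifold $\mathbb M$. For a nonempty closed convex set $C\subseteq K$ and a mapping $T:K\to K$, put

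$$\operatorname{Sol}(C,T)=\{x\in C:\ \langle \exp_x^{-1}Tx,\ \exp_x^{-1}y\rangle\le 0\ \ \forall y\in C\}.$$

Given nonexpansive self-mappings $T_1,\dots,T_k$ of $K$ and a $\phi$-contraction $f$, we consider the problem

$$\text{Find } x^\star\in\operatorname{Sol}(C_k,f),\quad\text{where } C_0=K,\quad C_j=\operatorname{Sol}(C_{j-1},T_j). \tag{4}$$

Since $C_1=\operatorname{Fix}(T_1)$, the cases $k=1$ and $k=2$ correspond to (1) and (3). We also allow $k=\infty$, with $C_\infty=\bigcap_jC_j$.

Let $h_k(K)$ be the least number of nested limits with which all problems (4) can be solved, starting from finite procedures that are continuous in the data. Our main theorem states that

$$h_k(K)=\min\{k,\,r(K)\} \tag{5}$$

for closed balls in real-analytic Hadamard manifolds, where $r(K)$ is the largest dimension of a flat cube in $K$. Each level thus costs one more limit until the flat rank is reached, and further levels cost nothing.

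Two cases deserve mention. In Hilbert spaces of dimension at least three, no deterministic iteration based on evaluations of the mappings always converges to a solution of (2) or of (3), even if discontinuous rules are allowed. On a compact convex set in negative curvature, one explicit iteration handles any finite number of levels.

Counting nested limits is the idea behind the solvability complexity index of Hansen [11] and Ben-Artzi et al. [4]. The closest negative results known to us concern rates. Neumann [17] described the fixed point sets of computable nonexpansive mappings and ruled out computable rates of convergence. Zhang et al. [20] ruled out certain finite-time guarantees for zero-respecting methods in simple bilevel optimization. Our lower bounds exclude convergence itself. Coding a binary sequence by the endpoint of an interval is a standard device of computable analysis. Our upper bound resembles facial reduction [5], with intersections of horoballs in place of hyperplanes.

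Section 2 collects the tools and defines the class of methods. Section 3 contains the algorithm and the proofs of the upper and lower bounds. Section 4 gives consequences, and Section 5 applies the results to hierarchical optimization.

## 2 Preliminaries

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold with metric $\langle\cdot,\cdot\rangle$, distance $d$ and curvature tensor $R$. The set $K\subseteq\mathbb M$ is compact and convex and has more than one point. The geometric facts below can be found in [3, 6, 9].

Write $tx\oplus(1-t)y=\exp_x((1-t)\exp_x^{-1}y)$. Then

$$d\big(tx\oplus(1-t)y,\ tx'\oplus(1-t)y'\big)\le t\,d(x,x')+(1-t)\,d(y,y'), \tag{6}$$

$$d^2\big(\tfrac12x\oplus\tfrac12y,\ p\big)\le\tfrac12d^2(x,p)+\tfrac12d^2(y,p)-\tfrac14d^2(x,y), \tag{7}$$

$$2\langle\exp_x^{-1}y,\exp_x^{-1}p\rangle\ge d^2(x,y)+d^2(x,p)-d^2(y,p). \tag{8}$$

The projection $P_C$ onto a nonempty closed convex set is nonexpansive. A point $x\in C$ equals $P_Cz$ if and only if $\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle\le0$ for all $y\in C$. Hence $\operatorname{Sol}(C,T)=\operatorname{Fix}(P_CT)$.

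Fix a continuous function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(s)<s$ for $s>0$. A mapping $f$ is a *$\phi$-contraction* if $d(fx,fy)\le\phi(d(x,y))$ for all $x,y$. Let $\mathcal N$ and $\mathcal F$ be the sets of nonexpansive self-mappings and $\phi$-contractions of $K$, with the topology of uniform convergence. By the Arzelà–Ascoli theorem, the space $X=\mathcal N^k\times\mathcal F$ of instances of (4) is compact and metrizable. Nonempty compact sets are given the Hausdorff metric.

**Proposition 1** *Let $C\subseteq K$ be nonempty, closed and convex, and let $T\in\mathcal N$.*

(i) *$\operatorname{Sol}(C,T)$ is nonempty, compact and convex. It is a singleton if $T\in\mathcal F$.*

(ii) *The set-valued mapping $(C,T)\mapsto\operatorname{Sol}(C,T)$ has closed graph. In particular, its restriction to the pairs where it is single-valued is continuous.*

Part (i) is the usual fixed point theory for $P_CT$ on a compact convex set. Part (ii) follows from the continuity of $(C,z)\mapsto P_Cz$. Thus (4) always has exactly one solution.

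**Definition 1** A *flat* rectangle, cube or plane is the image of a nondegenerate Euclidean rectangle, cube or plane under a distance-preserving map. The *flat rank* $r(C)$ of a convex set $C$ is the largest dimension of a flat cube in $C$. A singleton has flat rank zero.

We call a nonempty closed convex set $Y$ a *subspace* if it contains the complete geodesic through any two of its points. For $x\in Y$, the set $\exp_x^{-1}Y$ is then closed and invariant under scalar multiplication. It is a linear space, because

$$s^{-1}\exp_x^{-1}\big(\tfrac12\exp_x sv\oplus\tfrac12\exp_x sw\big)\to\tfrac12(v+w)\qquad(s\to0).$$

Hence $Y$ is a submanifold, and nested subspaces of equal dimension coincide.

For a unit vector $u$, let $c_u$ be the geodesic line with $\dot c_u(0)=u$. Put

$$b_u(p)=\lim_{t\to\infty}\big(d(p,c_u(t))-t\big),\qquad B_u=\max\{b_u,b_{-u}\}\ge0,\qquad Z_u=\{B_u=0\}.$$

**Proposition 2** ([6, Chaps. II.2, II.8], [9, Chap. 1]) *The Busemann function $b_u$ depends continuously on $u$, locally uniformly on $\mathbb M$. Busemann functions of asymptotic rays differ by a constant. The set $Z_u$ is closed and convex. The union of the lines parallel to $c_u$ is convex and splits isometrically as $Z_u\times\mathbb R$, with $b_{\pm u}(p,t)=\mp t$.*

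We also need the finite Borel classes of a separable metrizable space. The class $\Sigma^0_1$ consists of the open sets, $\Pi^0_n$ of the complements of $\Sigma^0_n$ sets, and $\Sigma^0_{n+1}$ of the countable unions of $\Pi^0_n$ sets. A mapping has *class $n$* if preimages of open sets belong to $\Sigma^0_{n+1}$. Class $0$ means continuous.

**Proposition 3** ([13, Sects. 22, 24])

(i) *A pair of mappings of class $n$ has class $n$. A composition of mappings of classes $m$ and $n$ has class $m+n$.*

(ii) *Let $n\ge1$. If the domain is a countable union of $F_\sigma$ sets, on each of which a mapping has class $n$, then the mapping has class $n$.*

(iii) *Let $n\ge1$. A pointwise limit of a sequence of mappings of class $n-1$ has class $n$. For mappings into $[0,1]$, the converse also holds.*

(iv) *Let $m\ge2$ and $\Omega=\{0,1\}^{\mathbb N}$. Any two $\Sigma^0_m$ sets covering $\Omega$ can be shrunk to complementary $\Sigma^0_m$ sets. However, there are disjoint $\Sigma^0_m$ sets $A_0,A_1\subseteq\Omega$ that cannot be enlarged to complementary $\Sigma^0_m$ sets.*

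**Remark 1** A mapping $E$ with closed graph, whose values are nonempty compact subsets of $K$, has class $1$. Indeed, for open $U$, the condition $E\subseteq U$ is open and the condition $E\cap U\ne\emptyset$ is $F_\sigma$. These conditions generate the Hausdorff topology.

**Definition 2** A *finite procedure* deterministically evaluates the mappings of an instance finitely many times and returns a point of $K$. Each query, the decision to stop, and the output may depend arbitrarily on earlier answers. The procedure is *stable* if its output is continuous on $X$.

A *method of height $n\ge1$* is a family of finite procedures $\Gamma_{i_1,\dots,i_n}$, indexed by $\mathbb N^n$, for which all the limits in

$$\lim_{i_n\to\infty}\cdots\lim_{i_1\to\infty}\Gamma_{i_1,\dots,i_n}$$

exist on every instance. The method *returns* this iterated limit. It is stable if all its procedures are stable. We denote by $h_k(K)$ the least height of a stable method that returns the solution of every problem (4).

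A method of height one is a convergent iterative method. The iterates of the Mann, Halpern and viscosity schemes with prescribed parameters are stable finite procedures.

**Lemma 1** *Let $K$ be a closed ball and $n\ge1$. A mapping $X\to K$ is returned by a stable method of height $n$ if and only if it has class $n$.*

*Proof* Necessity follows from Proposition 3(iii). For sufficiency, identify $K$ with a cube by a homeomorphism. By Proposition 3(iii), each coordinate of the mapping is an $n$-fold iterated limit of continuous functions $X\to[0,1]$.

The continuous functions of finitely many evaluations form an algebra that contains the constants and separates the points of $X$. By the Stone–Weierstrass theorem, we may replace the function with indices $i_1,\dots,i_n$ by a member of this algebra with uniform error at most $1/i_1$. Truncating to $[0,1]$ gives the required procedures. □

## 3 Main results

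The upper bound in terms of the flat rank uses the following property.

**Assumption E** Every flat rectangle in $\mathbb M$ is contained in a flat plane.

**Remark 2** Assumption E holds trivially in negative sectional curvature. It also holds if the metric is real-analytic. To see this, let $V$ be the tangent plane of a flat rectangle at its centre $o$. The analytic function $d^2(\exp_ov,\exp_ow)-\|v-w\|^2$ vanishes near the origin of $V\times V$, so it vanishes identically.

**Theorem 1** *Let $K$ be a closed ball in a Hadamard manifold and $1\le k\le\infty$. Then*

$$\min\{k,r(K)\}\le h_k(K)\le k.$$

*If Assumption E holds, in particular if $\mathbb M$ is real-analytic, then $h_k(K)=\min\{k,r(K)\}$.*

This follows from Theorems 3 and 4 below. We begin with two lemmas on the solution sets.

**Lemma 2** *Let $T\in\mathcal N$ and let $x\ne y$ belong to $\operatorname{Sol}(C,T)$. Let $\gamma:[0,1]\to\mathbb M$ be the geodesic from $x$ to $y$. There is a parallel field $v$ along $\gamma$ such that*

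$$v(0)=\exp_x^{-1}Tx,\quad v(1)=\exp_y^{-1}Ty,\quad \langle v,\dot\gamma\rangle=0,\quad R(v,\dot\gamma)\dot\gamma=0.$$

*Either $T$ fixes both points, or $x,y,Ty,Tx$ are the consecutive vertices of a flat rectangle.*

*Proof* Let $\sigma(\cdot,t)$ be the geodesic from $tTx\oplus(1-t)x$ to $tTy\oplus(1-t)y$, parametrized by $s\in[0,1]$. Let $\mathcal E(t)$ be half its squared length. The function $\mathcal E$ is convex, $\mathcal E(1)\le\mathcal E(0)$, and

$$\mathcal E'(0)=-\langle\exp_x^{-1}Tx,\exp_x^{-1}y\rangle-\langle\exp_y^{-1}Ty,\exp_y^{-1}x\rangle\ge0.$$

Hence $\mathcal E$ is constant and both inner products vanish. The second variation formula gives

$$0=\mathcal E''(t)=\int_0^1\Big(\|\nabla_s\sigma_t\|^2-\langle R(\sigma_t,\sigma_s)\sigma_s,\sigma_t\rangle\Big)\,ds.$$

The operator $R(\cdot,\sigma_s)\sigma_s$ is symmetric and negative semidefinite. Therefore $\nabla_s\sigma_t=0$ and $R(\sigma_t,\sigma_s)\sigma_s=0$. Take $v=\sigma_t(\cdot,0)$.

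If $v=0$, both points are fixed. Suppose $v\ne0$. Since $\nabla_t\sigma_s=\nabla_s\sigma_t=0$, the fields $\sigma_s$ and $\sigma_t$ stay orthogonal along the sides $s=0$ and $s=1$. All four angles are thus right angles, and the flat quadrilateral theorem [6, II.2.11] gives a flat rectangle. □

**Lemma 3** *Let $C\subseteq D\subseteq K$ be closed and convex, and let $T\in\mathcal N$. If $C\cap\operatorname{Sol}(D,T)\neq\emptyset$, then*

$$\operatorname{Sol}(C,T)=C\cap\operatorname{Sol}(D,T).$$

*Proof* The inclusion $\supseteq$ is clear. Take $x\in C\cap\operatorname{Sol}(D,T)$ and $y\in\operatorname{Sol}(C,T)$ with $y\ne x$. Let $v,\gamma$ be as in Lemma 2.

For $p\in D$, put $y_s=sp\oplus(1-s)y\in D$. The function $s\mapsto\langle v(0),\exp_x^{-1}y_s\rangle$ is nonpositive and vanishes at $0$. Its derivative at $0$ is therefore nonpositive. This derivative equals $\langle v(0),V'(0)\rangle$, where $V$ is the Jacobi field along $\gamma$ with $V(0)=0$ and $V(1)=\exp_y^{-1}p$.

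Now $\langle v,V\rangle''=-\langle R(v,\dot\gamma)\dot\gamma,V\rangle=0$. Hence

$$\langle\exp_y^{-1}Ty,\exp_y^{-1}p\rangle=\langle v(1),V(1)\rangle=\langle v(0),V'(0)\rangle\le0,$$

and $y\in\operatorname{Sol}(D,T)$. □

### 3.1 A viscosity method in flat rank one

The following algorithm runs one viscosity iteration for each level. Its residuals detect how many of the initial levels have a common fixed point.

**Algorithm 1** Let $k<\infty$ and $o\in K$. Put $\alpha_n=(n+1)^{-1/4}$, $T_{k+1}=f$, $S_1=T_1$, and

$$S_jx=\tfrac12S_{j-1}x\oplus\tfrac12T_jx\qquad(2\le j\le k).$$

For $j=1,\dots,k$, start from $u_0^j=o$ and compute

$$u^j_{n+1}=W^j_nu^j_n,\qquad W_n^jx=\alpha_n\big[\alpha_no\oplus(1-\alpha_n)T_{j+1}x\big]\oplus(1-\alpha_n)S_jx.$$

Set

$$\theta_n^j=\max\Big\{0,\ 1-\alpha_n^{-1/3}\max_{i\le j}d(u_n^j,T_iu_n^j)\Big\}.$$

Define $w_n^1=u_n^1$ and $w_n^j=\theta_n^ju_n^j\oplus(1-\theta_n^j)w_n^{j-1}$ for $j\ge2$. The output is $w_n=w_n^k$.

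**Theorem 2** *Let $K$ be a compact convex set containing no flat rectangle, and let $k<\infty$. For every instance of (4), the sequence $\{w_n\}$ converges to $x^\star$. In particular, $h_k(K)=1$.*

*Proof* Let $\Delta$ be the diameter of $K$ and $E_j=\bigcap_{i\le j}\operatorname{Fix}(T_i)$. In Steps 1 and 2 we fix $j$ and omit the superscript.

*Step 1.* We show that $d(u_n,S_ju_n)\le3\Delta\alpha_n$.

By (6), $W_n$ is a contraction with constant $1-\alpha_n^2$. Moreover,

$$d(W_nx,W_{n+1}x)\le2\Delta(\alpha_n-\alpha_{n+1})\le\tfrac12\Delta\alpha_n^5.$$

The fixed points $z_n$ of $W_n$ therefore satisfy $d(z_n,z_{n+1})\le\frac12\Delta\alpha_n^3$.

We claim that $d(u_n,z_n)\le\Delta\alpha_n$. This holds for $n=0$. If it holds for $n$, then

$$d(u_{n+1},z_{n+1})\le(1-\alpha_n^2)\Delta\alpha_n+\tfrac12\Delta\alpha_n^3=\Delta\big(\alpha_n-\tfrac12\alpha_n^3\big)\le\Delta\alpha_{n+1}.$$

Since $d(z_n,S_jz_n)\le\Delta\alpha_n$ and $S_j$ is nonexpansive, the assertion follows.

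*Step 2.* Every cluster point of $\{u_n\}$ belongs to $\operatorname{Sol}(\operatorname{Fix}(S_j),T_{j+1})$.

By Step 1, such a point is fixed by $S_j$ and is a cluster point of $\{z_n\}$. With $y_n=\alpha_no\oplus(1-\alpha_n)T_{j+1}z_n$, we have

$$\alpha_n\exp_{z_n}^{-1}y_n+(1-\alpha_n)\exp_{z_n}^{-1}S_jz_n=0.$$

For $p\in\operatorname{Fix}(S_j)$, inequality (8) gives $\langle\exp_{z_n}^{-1}S_jz_n,\exp_{z_n}^{-1}p\rangle\ge0$. Hence $\langle\exp_{z_n}^{-1}y_n,\exp_{z_n}^{-1}p\rangle\le0$, and we pass to the limit.

*Step 3.* If $E_j=\emptyset$, then $\theta_n^j=0$ for large $n$. If $E_j\ne\emptyset$, then $\operatorname{Fix}(S_j)=E_j$ and $\theta_n^j\to1$.

The first assertion follows from compactness. For the second, take $p\in E_j$ and $x\in K$. Put $\delta_i=d^2(x,p)-d^2(S_ix,p)\ge0$ for $i\le j$. By (7) and the triangle inequality,

$$\delta_i\ge\tfrac12\delta_{i-1}+\tfrac14d^2(S_{i-1}x,T_ix)\quad(2\le i\le j),\qquad\delta_j\le2\Delta\,d(x,S_jx).$$

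Thus each $d^2(S_{i-1}x,T_ix)$ is bounded by a constant times $d(x,S_jx)$. Since $S_ix$ is the midpoint of $S_{i-1}x$ and $T_ix$, we obtain

$$\max_{i\le j}d(x,T_ix)\le c\,d(x,S_jx)^{1/2},$$

where $c$ depends only on $j$ and $\Delta$. This gives $\operatorname{Fix}(S_j)=E_j$. Together with Step 1, it also gives $1-\theta_n^j=O(\alpha_n^{1/6})$.

*Step 4.* We identify the limit.

Let $j\le k$ be the largest index with $E_j\ne\emptyset$. Lemma 3 and induction give $C_j=E_j$. By Steps 2 and 3, $d(w_n,u_n^j)\to0$ and all cluster points of $\{w_n\}$ lie in $\operatorname{Sol}(C_j,T_{j+1})$.

If $j=k$, this set is $\{x^\star\}$. If $j<k$, it is $C_{j+1}$, and it contains no fixed point of $T_{j+1}$. Since $K$ contains no flat rectangle, Lemma 2 shows that $C_{j+1}$ is a singleton. It contains $x^\star$, so $w_n\to x^\star$ in both cases. □

### 3.2 The upper bound

When flat rectangles are present, the first inconsistent level need not determine a point. We show that it determines a subspace whose intersection with $K$ has smaller flat rank.

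**Theorem 3** *Let $K$ be a closed ball. Then $h_k(K)\le k$. If Assumption E holds, then also $h_k(K)\le r(K)$ for all $k\le\infty$.*

*Proof* By Lemma 1, it suffices to bound the class of the solution mapping. By Proposition 1 and Remark 1, each operation $(C_{j-1},T_j)\mapsto C_j$ has class $1$, and $(C_k,f)\mapsto x^\star$ is continuous. This proves the first bound. We now suppose that Assumption E holds.

*Step 1.* We formulate the induction.

Let $\mathcal Y$ be the set of subspaces meeting $K$. Give it the topology of locally uniform convergence of the functions $d(\cdot,Y)$. Then $(Y,p)\mapsto P_Yp$ is continuous.

The mapping $Y\mapsto K\cap Y$ is continuous as well. It has closed graph, which suffices at any $Y$ for which $K\cap Y$ is a singleton. Otherwise, strict convexity of the ball shows that $Y\cap\operatorname{int}K$ is dense in $K\cap Y$. If $Y_i\to Y$, each point $p$ of this dense set is the limit of the points $P_{Y_i}p$, which eventually lie in $K\cap Y_i$.

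For $Y\in\mathcal Y$ and $\xi\in X$, let $\Phi(Y,\xi)$ be the solution of (4) with $C_0=K$ replaced by $C_0=K\cap Y$. Put $\mathcal Y_n=\{Y\in\mathcal Y:r(K\cap Y)\le n\}$. We prove by induction on $n\ge1$ that

$$\Phi\text{ has class }n\text{ on }\mathcal Y_n\times X. \tag{9}$$

Taking $Y=\mathbb M$ and $n=r(K)$ then proves the theorem.

*Step 2.* We split the domain according to the first inconsistent level.

Put $D=K\cap Y$ and $E_j=\bigcap_{i\le j}\operatorname{Sol}(D,T_i)$. Each $E_j$ has closed graph as a function of $(Y,\xi)$. Hence $\{E_j\ne\emptyset\}$ is closed, and $E_j$ has class $1$ on this set. By Lemma 3, $C_j=E_j$ there. These statements also hold for $j=k=\infty$.

By compactness of $K$, the domain is the union of the $F_\sigma$ sets

$$\{E_k\neq\emptyset\}\quad\text{and}\quad X_j=\{E_j\ne\emptyset,\ E_{j+1}=\emptyset\}\qquad(1\le j<k).$$

On the first set, $\Phi$ is the unique point of $\operatorname{Sol}(E_k,f)$ and has class $1$. By Proposition 3(ii), it remains to treat a fixed $X_j$.

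Write $T=T_{j+1}$ and $C=C_{j+1}=\operatorname{Sol}(E_j,T)$. For $x\in C$, put $x'=P_YTx$. We have $x'\ne x$, since otherwise $x=P_DTx$ and $x\in E_{j+1}$. Let $u(x)$ be the unit vector at $x$ pointing towards $x'$.

*Step 3.* The function $B=B_{u(x)}$ does not depend on $x\in C$.

Let $x\neq y$ belong to $C$, and put $\ell=d(x,y)$. Let $c\subseteq Y$ be the unit speed line with $c(0)=x$ and $c(\ell)=y$. Write $w=\dot c(0)$ and $\tilde w=\dot c(\ell)$.

Since $Tx\ne x$, Lemma 2 and Assumption E show that $x,y,Ty,Tx$ span a rectangle in a flat plane. This plane contains $c$. Computing the Busemann functions in it gives

$$B_w(Tx)=0,\qquad B_{\tilde w}(Ty)=0.$$

The mapping $P_Y$ is nonexpansive and fixes $c$ pointwise. It therefore does not increase $B_w$ or $B_{\tilde w}$. In the splitting $Z_w\times\mathbb R$, it follows that

$$x'=(p,0),\qquad y'=(q,\ell)$$

for some $p,q\in Z_w$. The inequality $d(x',y')\le\ell$ forces $p=q$.

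Thus $x,y,y',x'$ also span a flat rectangle. By Assumption E, the lines $c_{u(x)}$ and $c_{u(y)}$ are parallel with the same orientation, and $b_{\pm u(x)}(y)=0$. Proposition 2 gives $b_{\pm u(x)}=b_{\pm u(y)}$, as required.

*Step 4.* The set $Y'=Y\cap\{B=0\}$ belongs to $\mathcal Y_{n-1}$, and $\Phi(Y,\xi)=\Phi(Y',\xi)$.

Fix $x\in C$ and write $u=u(x)$. We first check that $Z_u$ is a subspace. Distinct points $p,q\in Z_u$ give the flat rectangle $[p,q]\times[0,1]$, which lies in a flat plane. That plane is a union of lines parallel to $c_u$. The line through $p$ and $q$ is therefore a geodesic of $Z_u\times\mathbb R$. Its second coordinate is affine and vanishes at $p$ and $q$, so the line stays in $Z_u$.

Hence $Y'$ is a subspace. It contains $C$ by Step 3.

Since $Y$ is closed and convex and contains $c_u$, it contains every ray that starts in $Y$ and is asymptotic to either end of $c_u$. Thus $Y'\times\mathbb R\subseteq Y$.

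Suppose that $K\cap Y'$ contains a flat cube of dimension $m\ge1$. By strict convexity, its centre is interior to $K$. The product of a small subcube with a short interval is then a flat cube of dimension $m+1$ in $K\cap Y$. Hence $m\le n-1$, and $Y'\in\mathcal Y_{n-1}$.

Finally, $Y'$ contains the point $\Phi(Y,\xi)$, which lies in every $C_i$. By Lemma 3 and induction, the hierarchy started at $K\cap Y'$ has the sets $C_i\cap Y'$. These equal $C_i$ for $i\ge j+1$, so the two solutions agree.

*Step 5.* We count the classes.

If $n=1$, then $K\cap Y'$ is a singleton, and so is $C$. By Proposition 1(ii), $\Phi$ is then a continuous function of $(E_j,T)$ on $X_j$. It has class $1$.

Let $n\ge2$. On the triples $(Y,E_j,T)$ arising from $X_j$, the function $B$ depends continuously on the triple. Indeed, take a convergent sequence of such triples and points $x_i$ of the corresponding sets $C$. Every subsequence has a further subsequence along which $x_i$ tends to a point $x$ of the limiting set $C$. Then $u(x_i)\to u(x)$, and Proposition 2 and Step 3 give convergence of the functions $B$. Consequently,

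$$\Theta:(Y,\xi)\mapsto(Y,B,\xi)$$

has class $1$ on $X_j$.

The subspace $Y'$ need not depend continuously on $(Y,B)$. Suppose, however, that $(Y_i,B_i,\xi_i)\to(Y,B,\xi)$ in $\Theta(X_j)$ and that all $Y_i'$ have dimension $m$. Write $Y_i'=\exp_{p_i}V_i$ with $p_i\in K$. By compactness of $K$ and of the Grassmannian, every subsequence has a further subsequence converging to a subspace of dimension $m$. This limit is contained in $Y'$.

It follows that $\dim Y'$ is upper semicontinuous, and that $Y'$ is continuous on each set where its dimension is constant. These sets are $F_\sigma$. By the induction hypothesis and Proposition 3(ii), the mapping

$$(Y,B,\xi)\mapsto\Phi(Y',\xi)$$

has class $n-1$ on $\Theta(X_j)$. Its composition with $\Theta$ equals $\Phi$ by Step 4 and has class $n$. This proves (9). □

### 3.3 The lower bound

The lower bound already applies to the easier task of finding any point of $C_k$.

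**Theorem 4** *Let $K$ be a compact convex subset of a Hadamard manifold, and let $m$ be an integer with $2\le m\le k$.*

(a) *If $r(K)\ge m$, no stable method of height less than $m$ returns a point of $C_k$ on every instance.*

(b) *If $r(K)\ge m+1$, the same is true of all methods, stable or not.*

*In both cases, all mappings except $T_1$ can be fixed in advance.*

*Proof* By adding idle limits, we may consider only height $m-1$. After rescaling the metric, we regard $Q=[-1,2]^{m+1}$ as a flat cube in $K$, with coordinates $(\zeta,x_1,\dots,x_m)$. We describe the construction for (b). For (a), use $Q=[-1,2]^m$, delete $\zeta$ and $\chi$, and replace every $\kappa_N$ below by $1$.

*Step 1.* We code Borel sets by binary sequences.

Fix a bijection $\pi:\mathbb N^2\to\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. Define $J:\Omega\to\Omega$ by

$$(J\omega)_n=\prod_{l\ge1}\big(1-\omega_{\pi(n,l)}\big).$$

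For any sequence $(F_n)$ of $\Pi^0_j$ subsets of $\Omega$, there is a continuous mapping $\Lambda:\Omega\to\Omega$ such that

$$(J^j\Lambda(\tau))_n=1\iff\tau\in F_n. \tag{10}$$

For $j=0$, where $\Pi^0_0$ means clopen, take the sequence of indicator functions. For $j\ge1$, write $\Omega\setminus F_n=\bigcup_lF'_{\pi(n,l)}$ with $F'_i\in\Pi^0_{j-1}$, and apply induction to $(F'_i)$.

Put $e(\omega)=\sum_n2\cdot3^{-n}\omega_n$. This mapping embeds $\Omega$ in $[0,1]$ and is increasing in each coordinate. Define

$$a(\omega)=e(\omega_1,\omega_3,\dots),\qquad b(\omega)=e(\omega_2,\omega_4,\dots).$$

Take $A_0,A_1$ from Proposition 3(iv). Write $A_0=\bigcup_nF_{2n-1}$ and $A_1=\bigcup_nF_{2n}$ with $F_n\in\Pi^0_{m-1}$. Choose $\Lambda$ as in (10) with $j=m-1$. Then $\eta=J^{m-1}\Lambda(\tau)$ satisfies

$$a(\eta)>b(\eta)=0\quad(\tau\in A_0),\qquad b(\eta)>a(\eta)=0\quad(\tau\in A_1). \tag{11}$$

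We also need finite approximations of $J$. Set $(J_N\omega)_n=\prod_{l\le N}(1-\omega_{\pi(n,l)})$ for $n\le N$, and $(J_N\omega)_n=1$ for $n>N$. Each $J_N$ depends on finitely many coordinates, and $J_N\omega$ decreases coordinatewise to $J\omega$.

*Step 2.* We construct smooth convex functions $H_1,\dots,H_m$ on $Q$.

Put

$$g_j(\eta,t)=e(\eta)\quad(1\le j<m-1),\qquad g_{m-1}(\eta,t)=(1-t)a(\eta)+t\,b(\eta).$$

Choose the following $C^\infty$ functions on $\mathbb R$:

- a convex function $\psi\ge0$ that vanishes exactly on $(-\infty,0]$;
- a function $\kappa$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$;
- for each $\eta$ in the finite set $J_N(\Omega)$, a function $\beta_{N,\eta}$ whose value at $e(\sigma)$ is $0$ if $J_N\sigma=\eta$, and $1$ otherwise.

Let $0<\varepsilon_N\le4^{-N-1}$ be a decreasing sequence, to be chosen below. The parameters of the construction are $\omega\in\Omega$, a number $z\in[0,1]$, and rationals $q_N\in[0,1]$ with $|q_N-z|\le\varepsilon_N$. Put $\kappa_N(\zeta)=\kappa(4^N(\zeta-q_N))$ and

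$$\chi(\zeta)=(\zeta-q_1)^2+\sum_{N}\kappa_N(\zeta)\big[(\zeta-q_{N+1})^2-(\zeta-q_N)^2\big].$$

Define

$$H_1=\chi(\zeta)+\sum_{i=1}^m\big[\psi(-x_i)+\psi(x_i-1)\big]+\sum_N\varepsilon_N\,\psi\big(x_1-g_1(J_N\omega,x_m)-4(1-\kappa_N(\zeta))\big),$$

$$H_j=(2-x_{j-1})^2+\sum_N\varepsilon_N\sum_{\eta\in J_N(\Omega)}\psi\big(x_j-g_j(\eta,x_m)-\beta_{N,\eta}(x_{j-1})\big)\qquad(2\le j<m),$$

$$H_m=(2-x_{m-1})^2.$$

The $N$th term of each series has $C^{N+2}(Q)$ norm at most $c_N\varepsilon_N$, where $c_N$ is independent of the parameters.

In these series, every argument $U$ of $\psi$ is an affine function plus a function of one variable $s$. Here $s=\zeta$ in $H_1$, and $s=x_{j-1}$ in $H_j$. Thus

$$\operatorname{Hess}\psi(U)=\psi''(U)\,dU^2+\psi'(U)\,U_{ss}\,ds^2\ \ge\ \psi'(U)\,U_{ss}\,ds^2.$$

After enlarging $c_N$, the Hessian of the $N$th term of each series is therefore at least $-c_N\varepsilon_N\,ds^2$.

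Choose $\varepsilon_N$ with $c_N\varepsilon_N\le2^{-N}$. The series then converge with all derivatives. The term $2\,ds^2$ contributed by the initial square makes every $H_j$ convex. In case (a), each summand of $H_1$ is already convex.

The same estimate gives $\chi''\ge1$. Every $\kappa_N$ equals $1$ near $z$, so $\chi'(z)=\lim_N2(z-q_N)=0$. Thus $z$ is the unique minimizer of $\chi$.

*Step 3.* We turn these functions into an instance of (4) and compute its solution sets.

Choose $\lambda>0$, independently of the parameters, so that $\lambda\|\nabla H_j\|\le1$ and $\lambda\operatorname{Hess}H_j\le I$ on $Q$. Let $\Pi$ be the Euclidean projection onto $Q$, and put

$$T_j=\Pi\circ(I-\lambda\nabla H_j)\circ P_Q\quad(j\le m),\qquad T_j=I\quad(j>m).$$

Take $f$ constant. These mappings are nonexpansive. Only $T_1$ depends on the parameters, and it depends continuously on $\omega$.

We have $C_1=\operatorname{Fix}(T_1)=\operatorname{argmin}_QH_1$. The function $H_1$ is at least $\chi(z)$. Equality holds exactly when $\zeta=z$, $x\in[0,1]^m$, and $x_1\le g_1(J_N\omega,x_m)$ for every $N$.

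In particular, $\Pi$ is inactive in the gradient steps from points of $C_1$. Hence $C_j=\operatorname{argmin}_{C_{j-1}}H_j$ for $2\le j\le m$. We claim that, for $1\le j\le m-1$,

$$C_j=\big\{(z,x):\ x\in[0,1]^m,\ \ x_i=e(J^i\omega)\ \ (1\le i<j),\ \ x_j\le g_j(J^j\omega,x_m)\big\}. \tag{12}$$

The case $j=1$ follows from $J_N\omega\downarrow J\omega$. Suppose (12) holds for $j-1$, and put $\sigma=J^{j-1}\omega$. On $C_{j-1}$ we have $H_j\ge(2-e(\sigma))^2$. Equality holds exactly when $x_{j-1}=e(\sigma)$ and all the $\psi$-terms vanish.

At $x_{j-1}=e(\sigma)$, the terms with $\eta\ne J_N\sigma$ vanish automatically. The remaining terms vanish if and only if

$$x_j\le\inf_Ng_j(J_N\sigma,x_m)=g_j(J\sigma,x_m).$$

This is satisfied by $x_j=0$, so the lower bound for $H_j$ is attained. This proves (12).

Finally, $C_k=C_m$ is the set of maximizers of $x_{m-1}$ over $C_{m-1}$. Take $\omega=\Lambda(\tau)$. By (11) and (12),

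$$x_m=0\text{ on }C_k\text{ if }\tau\in A_0,\qquad x_m=1\text{ on }C_k\text{ if }\tau\in A_1. \tag{13}$$

*Step 4.* We prove (a).

Suppose that a method of height $m-1$ returns a point of $C_k$, and that each of its procedures is continuous in $\omega$. The latter is true of every stable method.

Let $G(\tau)\in[0,1]$ be the coordinate $x_m$ of the point returned for $\omega=\Lambda(\tau)$. By Proposition 3(iii), $G$ has class $m-1$. The sets $\{G<1\}$ and $\{G>0\}$ are therefore $\Sigma^0_m$, and they cover $\Omega$.

Shrink them to complementary $\Sigma^0_m$ sets. By (13), the first contains $A_0$ and the second contains $A_1$. This contradicts the choice of $A_0,A_1$.

*Step 5.* We prove (b) by choosing $z$ so that all the procedures become continuous in $\omega$.

For $p\in K$, let $\zeta(p)$ be the first coordinate of $P_Qp$. Suppose $\zeta(p)\ne z$. Then $\kappa_N$ vanishes near $\zeta(p)$ for all $N\ge N_0$, where $N_0$ depends only on $|\zeta(p)-z|$. Since $x_1-g_1\le3$ on $Q$, all terms of $H_1$ with $N\ge N_0$ vanish near $P_Qp$.

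Near $P_Qp$, the function $H_1$ is thus determined by $N_0$, the rationals $q_1,\dots,q_{N_0}$, and finitely many coordinates of $\omega$. The same is true of $T_1p$.

Call an answer to the query $T_1p$ *regular* if it occurs for some choice of parameters with $z\ne\zeta(p)$. Each query has only countably many regular answers. Queries to the other mappings have one possible answer, which we also call regular.

Fix a method. It has countably many procedures, and each has countably many finite histories consisting of regular answers. Hence only countably many points $p$ can be queried after such histories. Choose $z\in[0,1]$ different from all the corresponding numbers $\zeta(p)$, and fix the rationals $q_N$.

By induction on the queries, for every $\omega$, every procedure queries only points with $\zeta(p)\ne z$ and receives only regular answers. It stops after finitely many answers, each depending on finitely many coordinates of $\omega$. Its output is therefore locally constant in $\omega$. Step 4 now gives a contradiction. □

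*Proof of Theorem 1* The upper bounds are Theorem 3. Put $m=\min\{k,r(K)\}$. The lower bound is trivial if $m=1$, and follows from Theorem 4(a) otherwise. □

## 4 Consequences

For a single limit, Theorems 2 and 4 give a complete answer without Assumption E.

**Corollary 1** *For a compact convex subset $K$ of a Hadamard manifold, the following are equivalent:*

(i) *Some stable iterative method converges to a point of $C_2$ for all $T_1,T_2\in\mathcal N$.*

(ii) *For every finite $k$, some stable iterative method converges to the solution of every problem (4).*

(iii) *$K$ contains no flat rectangle.*

*Proof* Theorem 4(a) with $m=2$ gives (i)⇒(iii). Theorem 2 gives (iii)⇒(ii). Taking $k=2$ and a constant $f$ gives (ii)⇒(i). □

A symmetric Hadamard manifold is analytic and homogeneous. The flat rank of each ball in it is the usual rank of the space.

**Corollary 2** *For a closed ball in a symmetric Hadamard manifold of rank $r$, we have $h_k(K)=\min\{k,r\}$. This number is $1$ in hyperbolic space. It is $\min\{k,n\}$ in $\mathbb R^n$, in a product of $n$ hyperbolic spaces, and in the positive definite $n\times n$ matrices with the affine-invariant metric.*

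The next result shows that additional hypotheses or information, such as those in [12, 14], are unavoidable in Hilbert spaces.

**Corollary 3** *Let $K$ be the closed unit ball of a real Hilbert space of dimension at least three. No deterministic iteration using finitely many exact evaluations per step converges weakly to a solution of (2) for all nonexpansive $T_1,T_2:K\to K$. The same holds for (3).*

*Proof* Use the construction of Theorem 4(b) with $m=2$. It requires only a three-dimensional cube in $K$ and the projection onto that cube. The coordinate $x_2$ extends to a weakly continuous affine function, so Step 4 applies to weak limits. Every solution of (3) solves (2). □

Finally, we return to the variational inclusion of [10]. Let $M$ be a vector field and $F$ a monotone set-valued vector field with resolvent $J_\lambda^F$. Suppose, as in that paper, that

$$T_1x=J_\lambda^F\big(\exp_x(-\lambda M(x))\big)$$

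defines a nonexpansive self-mapping of $K$. Its fixed point set is $(M+F)^{-1}(\mathbf 0)$. Step 4 of the proof of Theorem 2 gives the following result, in which a common solution need not exist.

**Corollary 4** *Let $K$ be compact and convex with no flat rectangle, and let $T\in\mathcal N$ and $f\in\mathcal F$. Apply Algorithm 1 with $k=2$, this $T_1$, and $T_2=T$. Put $E=\operatorname{Fix}(T)\cap(M+F)^{-1}(\mathbf 0)$. If $E\ne\emptyset$, the iterates converge to the unique point of $\operatorname{Sol}(E,f)$. Otherwise, $\operatorname{Sol}((M+F)^{-1}(\mathbf 0),T)$ is a singleton and the iterates converge to its point.*

## 5 Hierarchical optimization problem

A *lexicographic minimizer* of a list of functions is obtained by minimizing the first function, then the second over the minimizers of the first, and so on.

Let $G_1,\dots,G_k$ be proper lower semicontinuous convex functions with domains in $K$. For $\lambda>0$, their Moreau envelopes are

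$$G_j^\lambda(x)=\min_y\Big\{G_j(y)+\frac1{2\lambda}d^2(x,y)\Big\}.$$

Let $T_jx$ be the minimizing point $y$. These proximal mappings are nonexpansive [3].

**Theorem 5**

(a) *Let $K$ be compact and convex with no flat rectangle, and let $k<\infty$. Algorithm 1, applied to the proximal mappings and $f\equiv o$, converges to the lexicographic minimizer of $(G_1^\lambda,\dots,G_k^\lambda)$ on $K$ that is nearest to $o$.*

(b) *Let $m\ge2$. Consider deterministic methods whose finite procedures query exact function values and derivatives of any order. No such method of height less than $m$ returns a lexicographic minimizer for every list of $m$ convex $C^\infty$ functions on a cube in $\mathbb R^{m+1}$.*

*Proof* (a) The envelope $G_j^\lambda$ is convex by joint convexity of $d^2$. At $x$, it is touched from above by the smooth function $G_j(T_jx)+d^2(\cdot,T_jx)/(2\lambda)$. It is therefore differentiable there, with gradient $-\lambda^{-1}\exp_x^{-1}T_jx$. Hence $\operatorname{Sol}(C,T_j)=\operatorname{argmin}_CG_j^\lambda$. Also $\operatorname{Sol}(C_k,f)=\{P_{C_k}o\}$, so Theorem 2 applies.

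(b) Use the functions $H_1,\dots,H_m$ from Theorem 4. Step 5 of its proof determines $H_1$ on a whole neighbourhood of each queried point. It therefore applies unchanged to values and derivatives. □

For indicator functions, part (a) treats possibly incompatible convex constraints in order of priority. For $m=2$, part (b) concerns simple bilevel convex optimization. There, methods such as Solodov's [18] make the distance to the solution set tend to zero. Part (b) shows that, without further assumptions, no deterministic method using values and derivatives can improve this to convergence to a solution.

## 6 Conclusions

For closed balls in analytic Hadamard manifolds, stable methods need exactly $\min\{k,r(K)\}$ nested limits to solve (4). On every Hadamard manifold, flat rectangles are the only obstruction to solving all finite hierarchies on a compact convex set by a stable iteration.

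The method is explicit in flat rank one for finite $k$. In higher rank, Theorem 3 proves the existence of a method through Lemma 1 and gives no efficiency estimate. Two questions remain open. We do not know whether (5) holds without Assumption E when $2\le r(K)<k$. For methods that need not be stable, Theorems 3 and 4 determine the least height under Assumption E only to within one.
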